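# Weak Localization in a Deterministic Billiard with Random Contacts

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive the crossover from orthogonal to unitary symmetry in the conductance of a ballistic cavity from the Schrödinger equation of the cavity itself. Only the contacts are random: $M$ equivalent channels are coupled ideally, through real Gaussian amplitudes, to a fixed and arbitrarily small part of the cavity. For any Hamiltonian with Hilbert–Schmidt resolvent, we express the weak-localization term through one trace of the closed system, with an error of at most $CM^{-1/2}$ and an absolute constant $C$.

For piecewise smooth billiards whose periodic orbits have measure zero, we evaluate this trace as the wave number $k$ tends to infinity outside a set of density zero, with $M$ proportional to $k$. In this limit the conductances at different fields are jointly Gaussian, with mean and covariance given by classical trajectories. The weak-localization term at fixed field is a non-decreasing function of $M/k$.

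For the Bunimovich stadium, in the subsequent limit $M/k\to0$, this term is the Lorentzian $\frac12(1+8t/M)^{-1}$ of random-matrix theory. The parameter $t$ is fixed by the diffusion constant of the enclosed area, which we show to be finite and positive.

## 1 Introduction

The mean conductance of a ballistic microstructure has a minimum at zero magnetic field [2]. For a chaotic cavity, the standard account of this effect replaces the Hamiltonian by a random matrix. Pluhař, Weidenmüller, Zuk and Lewenkopf [1] carried this out for two leads with $M/2$ channels each, using a Gaussian ensemble in which a parameter $t$ breaks time-reversal invariance. The dimensionless conductance and its weak-localization term are
$$
g=\sum_{a\le M/2<a'}\big(|S_{aa'}|^2+|S_{a'a}|^2\big),\qquad \delta g=\frac M2-\mathbb E g. \tag{1.1}
$$
They obtained $\delta g$ as a threefold integral and found that, for $M\gg1$,
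$$
\delta g=\frac12\,\frac1{1+8t/M}. \tag{1.2}
$$
Thus the crossover is delayed when channels are added. To apply the result to a stadium they used the semiclassical relation
$$
t=\pi^{5/2}\,\kappa\,(\phi/\phi_0)^2\,\sqrt{N^{\rm av}}, \tag{1.3}
$$
for which see also [3, 4]. Here $\phi/\phi_0$ is the flux in flux quanta, $N^{\rm av}$ is the number of levels below the Fermi energy, and $\kappa$ is a classical constant of the shape.

Both the replacement of the billiard by a random matrix and Eq. (1.3) are hypotheses. As noted in [1], the stadium has reflection symmetries and bouncing-ball orbits, which the random matrix lacks. Sums over trajectories reproduce the Lorentzian [5], its height [6] and the corrections in $1/M$ [7], but they retain selected pairs of trajectories without bounding the others. We know of no earlier proof of Eq. (1.2) for a deterministic chaotic billiard.

In this work we keep the scattering model of [1], with equivalent and ideally coupled channels, but we put the true magnetic Laplacian in place of the random matrix. The coupling amplitudes are taken to be Gaussian, as is common in scattering theory [9].

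The reason why this problem can be solved is elementary. Suppose only that the law of $S$ is invariant under $S\to O^TSO$ for real orthogonal $O$. Then
$$
\mathbb E\,S_{ij}\bar S_{kl}=\alpha_1\delta_{ik}\delta_{jl}+\alpha_2\delta_{il}\delta_{jk}+\alpha_3\delta_{ij}\delta_{kl},
$$
where the bar denotes complex conjugation of the entries. The three contractions of this tensor are $M$, $\mathbb E\operatorname{tr}S\bar S$ and $\mathbb E|\operatorname{tr}S|^2$. Solving for $\alpha_1$ and using $\mathbb Eg=M^2\alpha_1/2$, we find
$$
\mathbb Eg=\frac M2+\frac{M\,\big(2-\mathbb E\operatorname{tr}S\bar S-\mathbb E|\operatorname{tr}S|^2\big)}{2(M-1)(M+2)}. \tag{1.4}
$$
This is a version of the argument from unitarity and elastic enhancement in [1]. It shows that the correction of order one to $g$ is determined by the *leading* order of $\operatorname{tr}S\bar S$, and leading orders are within reach of rigorous semiclassical analysis.

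We prove three results.

1. For an arbitrary cavity, $\delta g$ is an explicit function of one trace of the closed system, up to $CM^{-1/2}$ (Theorem 1). Nothing is assumed about level statistics or eigenfunctions.
2. Let the cavity be a billiard whose periodic orbits have measure zero, and let $k\to\infty$ outside a set of density zero with $M\propto k$. Then the mean and the fluctuations of $g$ are given by one classical characteristic function, and the delay found in [1] holds as an exact monotonicity property (Theorem 2).
3. For the stadium, on letting $M/k\to0$ afterwards, Eqs. (1.2) and (1.3) hold with $0<\kappa<\infty$. The covariance of the conductance fluctuations is the one known from random-matrix theory [8] (Theorem 3).

A connection between $S$-matrix correlations and the fidelity amplitude of the closed system was proposed for weak coupling in [10]. Theorem 1 is a rigorous relation of this kind at ideal coupling. Its proof uses the rank-one method of Marchenko and Pastur [11]. The other main tools are Egorov's theorem for billiards [12, 13], the central limit theorem for the stadium [14], and second-order freeness [18].

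Section 2 defines the model, and Section 3 treats the classical quantities. The average over the contacts is performed in Section 4 and the semiclassical limit in Section 5. The results for billiards are stated in Section 6 and discussed in Section 7. Section 8 contains our conclusions, and two appendices complete the proofs.

## 2 The Model

Let $\Omega$ be a bounded connected plane domain of area $|\Omega|$, with Lipschitz and piecewise $C^\infty$ boundary. Let $A$ be a real vector field, smooth on $\bar\Omega$. The closed cavity is described by
$$
H_b=(-i\nabla-bA)^2,\qquad b\in\mathbb R,
$$
with Dirichlet conditions. A uniform field corresponds to $A=\frac12(-x_2,x_1)$ and $\phi/\phi_0=b|\Omega|/2\pi$.

The contact region is specified by a real function $\chi\in C^\infty(\bar\Omega)$, normalized so that $\rho=\chi^2$ has mean value one on $\Omega$. Its support may be as small as we like. Channel $a$ is coupled to $\chi w_a$, where $w_1,\dots,w_M$ are independent real white noises. We write $W=(w_1,\dots,w_M)$. At an energy $k^2$ which is not an eigenvalue, the channels see the cavity through the Hilbert–Schmidt operator
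$$
R_b=\chi\,(k^2-H_b)^{-1}\chi. \tag{2.1}
$$

More generally, let $R$ be any Hermitian Hilbert–Schmidt operator of rank greater than $M/2$, acting on the complexification of a real Hilbert space. In finite dimensions, the scattering matrix of [1] is, up to a sign,
$$
S=(\bar\zeta-K)(\zeta-K)^{-1},\qquad K=W^TRW,\qquad \operatorname{Im}\zeta>0. \tag{2.2}
$$
The imaginary part of $\zeta$ is the inverse coupling strength. We also allow a real part, which is a reactance common to all channels. The coupling is ideal when $\mathbb ES$ vanishes.

We choose $\zeta$ as follows. Let $\|\cdot\|_2$ be the Hilbert–Schmidt norm and put
$$
G(\eta)=R(1+i\eta R)^{-1},\qquad \eta>0.
$$
The function $\eta^2\|G(\eta)\|_2^2$ increases strictly from $0$ to the rank of $R$. We define $\eta$, $\zeta$ and $X$ by
$$
\eta^2\|G\|_2^2=\frac M2,\qquad \zeta=\operatorname{tr}G^\dagger,\qquad X=i\eta G. \tag{2.3}
$$
Theorem 1 will show that the transmission coefficients $1-|\mathbb ES_{aa}|^2$ then equal $1-O(M^{-2})$. Since $\operatorname{Im}\zeta=M/2\eta$, Eq. (2.2) becomes
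$$
S=1-\frac{iM}{\eta}\,Y,\qquad Y^{-1}=\operatorname{tr}(G^\dagger-R)-\big(W^TRW-\operatorname{tr}R\big). \tag{2.4}
$$

Equation (2.4) also defines a unitary matrix in infinite dimensions. Indeed, $G^\dagger-R=i\eta RG^\dagger$ is of trace class, and the centred Gaussian quadratic form exists in $L^2$ for every Hilbert–Schmidt $R$.

For the billiard we write $S(b)$ and $g(b)$. The same $W$ is used for all fields, while the matching (2.3) is imposed at each $k$ and $b$, just as ideal coupling is imposed at each field in [1]. Since $\bar R_b=R_{-b}$, we have $S(-b)=S(b)^T$.

## 3 Magnetic-Field Parameter

Let $\langle\cdot\rangle$ denote the normalized Liouville average on $\Omega\times S^1$. For almost every initial point $y$, the unit-speed billiard trajectory $y_s=(x_s,v_s)$ is defined for all $s$ [12]. Put
$$
\Phi_s=\int_0^sA(x_u)\cdot v_u\,du,\qquad \Theta_s=\int_0^s\rho(x_u)\,du .
$$
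For $\gamma>0$ and real $\beta$, define
$$
\Lambda_\gamma(\beta)=\gamma\int_0^\infty\big\langle\rho(x_0)\rho(x_s)\,e^{-\gamma\Theta_s+i\beta\Phi_s}\big\rangle\,ds,\qquad
\Pi_\gamma=\frac{\Lambda_\gamma}{2-\Lambda_\gamma}. \tag{3.1}
$$
Thus $\Lambda_\gamma$ is the characteristic function of the flux collected by a particle which is emitted with density $\rho$ and absorbed at the rate $\gamma\rho$. By recurrence, $\Theta_s\to\infty$ for almost every $y$ with $\rho(x_0)>0$, so $\Lambda_\gamma(0)=1$. Reversal of the trajectories shows that $\Lambda_\gamma$ is real.

**Proposition 1.** *For each $\beta$ there is a probability measure $m_\beta$ on $\mathbb R$, independent of $\gamma$, such that*
$$
\Lambda_\gamma(\beta)=\int\frac{\gamma^2}{\gamma^2+\omega^2}\,dm_\beta(\omega).
$$

*Proof.* Let $s(u)$ be the right-continuous inverse of $s\mapsto\Theta_s$. The time-changed flow $y\mapsto y_{s(u)}$ preserves the Liouville measure weighted with $\rho$ [15]. Hence $(U_uF)(y)=e^{i\beta\Phi_{s(u)}}F(y_{s(u)})$ is a unitary group on the weighted $L^2$ space. Substituting $u=\Theta_s$ in (3.1) gives $\Lambda_\gamma=\gamma\int_0^\infty e^{-\gamma u}(1,U_u1)\,du$. We apply the spectral theorem and take the real part. ∎

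Let $T$ be the collision map, $\nu$ its invariant probability measure, and $\bar\tau$ the mean chord length. Let $f$ and $r$ be the integrals of $A\cdot v$ and $\rho$ along a chord, and let $f_n$ and $r_n$ be their sums over $n$ consecutive chords.

**Proposition 2.** *Suppose that $T$ is ergodic and that $f_n/\sqrt n$ converges in law to a centred Gaussian of variance $2\bar\tau D$. Then for every $\chi$ and every real $\beta_0$,*
$$
\lim_{\gamma\to0}\Pi_\gamma(\beta_0\sqrt\gamma)=\frac1{1+2D\beta_0^2}. \tag{3.2}
$$

*Proof.* Put $\beta=\beta_0\sqrt\gamma$. In (3.1), we group the trajectories according to their first and last chords. Since $f$ and $r$ are bounded and the total weight is one,
$$
\Lambda_\gamma(\beta)=\frac\gamma{\bar\tau}\sum_{n\ge1}\int r\cdot(r\circ T^n)\,e^{-\gamma r_n+i\beta f_n}\,d\nu+O(\gamma+|\beta|).
$$
The terms with $n\ge n_0$ contribute at most a constant times $\int e^{-\gamma r_{n_0}}d\nu$. This is small if $\gamma n_0$ is large, because $r_n/n\to\bar\tau$. For $\gamma n$ bounded, the same fact allows us to replace $e^{-\gamma r_n}$ by $e^{-\gamma n\bar\tau}$.

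We next replace each of the two factors $r$ by its average over $j$ consecutive collisions. By stationarity, this changes the sum by $O(j(\gamma+|\beta|))$. For large $j$ these averages are close to $\bar\tau$ in $L^2$. Therefore
$$
\Lambda_\gamma(\beta)=\gamma\bar\tau\sum_ne^{-\gamma n\bar\tau}\int e^{i\beta f_n}d\nu+o(1)\ \longrightarrow\ \int_0^\infty e^{-u-D\beta_0^2u}\,du=\frac1{1+D\beta_0^2}.
$$
This is equivalent to (3.2). ∎

By a stadium we mean a convex domain bounded by two semicircles and two parallel segments of positive length tangent to them.

**Proposition 3.** *Every stadium in a uniform field satisfies the hypotheses of Proposition 2, with $0<D<\infty$.*

*Proof.* Ergodicity is Bunimovich's theorem [16]. Bálint and Gouëzel [14, Theorem 1.3] proved the central limit theorem, with normalization $\sqrt n$ and a finite variance, for every Hölder function on the collision space that satisfies two conditions. Its mean must vanish, and so must its integral over the collisions perpendicular to the two flat sides.

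The function $f$ is not continuous, so we first change the gauge. Let $\lambda$ be the normalized arc length on the two semicircles. For an oriented line, let $\mathcal H$ be the half-plane on its right, and put
$$
\tilde f=|\Omega|\,\lambda(\mathcal H)-|\Omega\cap\mathcal H|. \tag{3.3}
$$
The measure $A\cdot dx-|\Omega|\,d\lambda$ on $\partial\Omega$ has total mass zero, so it has a Lipschitz primitive $\psi$. For the chord from $q$ to $q'$, Stokes' theorem gives $f=\tilde f+\psi(q')-\psi(q)$. The sums of $f$ and $\tilde f$ therefore differ by a bounded amount.

A strip of width $\epsilon$ has $\lambda$-measure $O(\sqrt\epsilon)$, so $\tilde f$ is Hölder continuous with exponent $\frac12$. It changes sign when the line is reversed, which gives both vanishing conditions. Hence the central limit theorem holds and $D<\infty$. Positivity is proved in Appendix B. ∎

We now *define*
$$
t=\tfrac12\,b^2D\,|\Omega|\,k. \tag{3.4}
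$$
Put $N^{\rm av}=|\Omega|k^2/4\pi$ and $\kappa=4D/|\Omega|^{3/2}$. The latter is the diffusion constant of the time integral of the angular momentum, at unit area and unit speed. With this normalization of $\kappa$, Eq. (3.4) is identical with Eq. (1.3).

## 4 Average over the Contacts

In this section $R$ is arbitrary, as in Section 2. The letters $C$ and $c$ denote positive absolute constants.

**Theorem 1.** *Let $R,R_1,R_2$ be Hermitian Hilbert–Schmidt operators of rank greater than $M/2$. Let the corresponding $S$ and $X$ be given by (2.3) and (2.4), with the same $W$.*

*(a) We have $\mathbb E|\operatorname{tr}S|^2\le C$.*

*(b) With $p=M^{-1}\operatorname{tr}X_1X_2^\dagger$,*
$$
\mathbb E\,\Big|\frac1M\operatorname{tr}S_1S_2^\dagger-\frac p{1-p}\Big|^2\le\frac CM .
$$
*The same holds with both daggers removed.*

*(c) For even $M$, with $p=M^{-1}\operatorname{tr}X\bar X$,*
$$
\Big|\,\delta g-\frac12\,\frac p{1-p}\,\Big|\le\frac C{\sqrt M}. \tag{4.1}
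$$

In all cases $|p|\le\frac12$, by (2.3). For real $R$ we have $p=\frac12$ in (c), so $\delta g\to\frac12$ whatever the spectrum.

Part (c) follows from (1.4), (a) and (b), on taking $R_1=R$ and $R_2=\bar R$, for which $S_2^\dagger=\bar S$ and $X_2^\dagger=\bar X$. In proving (a) and (b) we may assume that $M$ is large.

The quantities $\eta$ and $X$, and the matrix $S$ in the $L^2$ sense, depend continuously on $R$ in the Hilbert–Schmidt norm. We may therefore assume that $R$ is an invertible matrix, provided that our bounds do not involve its dimension. We rescale it so that $\eta=1$, and write $R=-H^{-1}$. Then
$$
G=(i-H)^{-1},\qquad \|G\|_2^2=M/2,\qquad \zeta-\operatorname{tr}G=iM,\qquad \|Y\|\le2/M .
$$

### 4.1 Bounds on the Propagator

Define
$$
\mathcal G=(-H-WW^T/\zeta)^{-1},\qquad \Psi=\mathcal GW/\zeta,\qquad \Psi'=W^T\mathcal G/\zeta .
$$
A superscript $(a)$ means that column $a$ of $W$ has been deleted, with $\zeta$ unchanged.

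**Lemma 1.** *With probability at least $1-Ce^{-cM}$,*
$$
\|\mathcal G\|\le C,\qquad \|\Psi\|+\|\Psi'\|\le CM^{-1/2},\qquad \|\mathcal G\|_2\le C\sqrt M,\qquad |\operatorname{tr}(\mathcal G-G)|\le CM .
$$
*The same holds after deletion of a column.*

*Proof.* Let $\|B\|\le1$ and $\|B\|_2\le\sqrt M$. The Hanson–Wright inequality [17] and a net on the unit sphere of $\mathbb R^M$ give $\|W^TBW-\operatorname{tr}B\|\le CM$, outside an event of probability $Ce^{-M}$. Taking $B=G$ and $B=G^\dagger G$, we obtain
$$
\|\zeta-W^TGW\|\le CM,\qquad \|GW\|+\|W^TG\|\le C\sqrt M. \tag{4.2}
$$
Let $V$ be the spectral subspace on which $|H|\le\frac12$. Each of its levels contributes at least $\frac45$ to $\|G\|_2^2$, so $\dim V\le5M/8$. By Appendix A we may also assume that
$$
\|W^Tv\|\ge c\sqrt M\,\|v\|\qquad(v\in V). \tag{4.3}
$$

Given a vector $e$, put $v=\mathcal Ge$ and $u=\Psi'e$. Then $-Hv-Wu=e$ and $W^Tv=\zeta u$. It follows that
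$$
(1-iG)v=Ge+GWu,\qquad (\zeta-W^TGW)u=W^TG(e+iv),\qquad \tfrac M2\|u\|^2=\operatorname{Im}(v,e).
$$
Write $\ell=\|e\|+\sqrt M\|u\|$. On $V^\perp$ the operator $1-iG=-HG$ is bounded below by $5^{-1/2}$. The first identity thus bounds the component of $v$ in $V^\perp$ by $C\ell$.

The second identity gives $\|W^TGv\|\le C\sqrt M\ell$. By (4.2) and (4.3), the component of $v$ in $V$ is also at most $C\ell$. The third identity now yields $\|v\|\le C\|e\|+C(\|v\|\,\|e\|)^{1/2}$. Hence $\|v\|\le C\|e\|$ and $\|u\|\le CM^{-1/2}\|e\|$. The adjoint problem gives the bound on $\Psi$.

Finally, $\mathcal G-G=iG\mathcal G+GW\Psi'$. The last term has rank at most $M$ and norm at most $C$. This gives first the Hilbert–Schmidt bound and then the trace bound. ∎

Let $\mathcal E$ be the event that these bounds hold for $W$ and for all its one-column deletions. We write $Z=O(x)$ if every $L^n$ norm of $Z1_{\mathcal E}$ is at most $C_nx$. Expectations of expressions containing $\mathcal G$ are understood to be conditional on $\mathcal E$. This conditioning, and the omission of $\mathcal E^c$ for functions of the unitary matrix $S$, produce only exponentially small errors.

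Block inversion gives
$$
Y_{aa}^{-1}=\zeta-w_a^T\mathcal G^{(a)}w_a,\qquad
\mathcal G=\mathcal G^{(a)}+Y_{aa}\,\mathcal G^{(a)}w_aw_a^T\mathcal G^{(a)}. \tag{4.4}
$$
Column $a$ of $\Psi$ is $Y_{aa}\mathcal G^{(a)}w_a$, and row $a$ of $\Psi'$ is $Y_{aa}w_a^T\mathcal G^{(a)}$. Moreover, for $a'\ne a$,
$$
Y_{aa'}=Y_{aa}(w_a^T\Psi^{(a)})_{a'},\qquad Y_{a'a}=Y_{aa}(\Psi'^{(a)}w_a)_{a'}, \tag{4.5}
$$
$$
\operatorname{tr}Y=\operatorname{tr}Y^{(a)}+Y_{aa}\big(1+w_a^T\Psi^{(a)}\Psi'^{(a)}w_a\big). \tag{4.6}
$$

We shall use two facts repeatedly. First, if $B$ is independent of $w_a$, then $w_a^TBw_a-\operatorname{tr}B$ has mean zero and is $O(\|B\|_2)$. Second, $\mathcal G-\mathcal G^{(a)}$ has rank one and norm at most $C$ on $\mathcal E$.

By the second fact, deleting a column changes $\operatorname{tr}(\mathcal G-G)$ by $O(1)$. The same is true of $\operatorname{tr}\mathcal GB$ for deterministic $B$ with $\|B\|\le C$ and $\|B\|_2\le C\sqrt M$. By Burkholder's martingale inequality, both traces lie within $O(\sqrt M)$ of their means.

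### 4.2 The Mean Scattering Matrix

Put $\Delta=\mathbb E\operatorname{tr}(\mathcal G-G)$, $y=(iM-\Delta)^{-1}$ and $z=-My$. Since $\operatorname{Im}\mathcal G\le0$, we have $\operatorname{Im}(iM-\Delta)\ge M/2$. Together with $|\Delta|\le CM$, this gives $|z|\le2$ and $\operatorname{Im}z\ge c$.

By (4.4), $Y_{aa}^{-1}=y^{-1}-\xi_a$, where $\xi_a=O(\sqrt M)$ and $\mathbb E\xi_a=O(1)$. The identity $Y_{aa}=y+y^2\xi_a+y^2\xi_a^2Y_{aa}$ shows that
$$
Y_{aa}=y+O(M^{-3/2}),\qquad \mathbb EY_{aa}=y+O(M^{-2}). \tag{4.7}
$$

Let $G_z=(z-H)^{-1}$, so that $\|G_z\|\le C$ and $\|G_z\|_2\le C\sqrt M$. The resolvent identity reads
$$
\mathcal G-G_z=G_z\Big(z\mathcal G+\sum_aY_{aa}\,w_aw_a^T\mathcal G^{(a)}\Big). \tag{4.8}
$$
Put $q_a=w_a^T\mathcal G^{(a)}G_zw_a$ and $q_*=\mathbb E\operatorname{tr}\mathcal GG_z=O(M)$. Then $q_a-q_*$ is $O(\sqrt M)$ and has mean $O(1)$. The mean trace of (4.8) is the sum over $a$ of
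$$
\mathbb E\big[(Y_{aa}-y)q_*+y(q_a-q_*)+(Y_{aa}-y)(q_a-q_*)\big]=O(M^{-1}).
$$
Thus $\Delta=\operatorname{tr}(G_z-G)+O(1)$. Since $\Delta=iM+M/z$, we obtain
$$
(z-i)\big[\,iM/z+\operatorname{tr}G_zG\,\big]=O(1).
$$
The imaginary part of the same relation gives
$$
\|G_z\|_2^2=\frac M{|z|^2}-\frac M{2\operatorname{Im}z}+O(1)\le\frac M{|z|^2}.
$$
Hence $|\operatorname{tr}G_zG|\le M/(\sqrt2\,|z|)$, and the square bracket is at least $cM$ in modulus. We conclude that $z=i+O(M^{-1})$. By (4.7),
$$
Y_{aa}=-i/M+O(M^{-3/2}),\qquad S_{aa}=O(M^{-1/2}),\qquad \mathbb E\operatorname{tr}S=O(1). \tag{4.9}
$$

The operator $\Psi^{(a)}\Psi'^{(a)}$ has trace $O(1)$ and Hilbert–Schmidt norm $O(M^{-1/2})$. By (4.6) and (4.9), $\operatorname{tr}S$ therefore differs by $O(M^{-1/2})$ from a function of the columns other than $a$. The Efron–Stein inequality gives $\operatorname{Var}\operatorname{tr}S\le C$. This proves (a).

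### 4.3 Products of Two Scattering Matrices

Equation (4.8) holds for every non-real $z$, and from now on we use it with $z=i$. We multiply it by a deterministic $B$ with $\|B\|\le1$ and take the trace. By (4.9) the leading terms cancel, and each $a$ leaves an error $O(M^{-1/2})$. Thus
$$
\operatorname{tr}B(\mathcal G-G)=O(\sqrt M). \tag{4.10}
$$

We treat the two cases of (b) together. In the first case (upper signs), all quantities with index 2 stand for their adjoints, with the roles of $\Psi$ and $\Psi'$ exchanged. In the second case (lower signs) they are unchanged. Put $q=\operatorname{tr}G_1G_2$ and $Q=\operatorname{tr}\mathcal G_1\mathcal G_2$. Then
$$
p=\pm q/M,\qquad Y_{1,aa}Y_{2,aa}=\pm M^{-2}+O(M^{-5/2}).
$$
We multiply (4.8) for the first system by $\mathcal G_2$, and use (4.4) for $\mathcal G_2$ in the sum. This gives
$$
\begin{aligned}
Q={}&\operatorname{tr}G_1\mathcal G_2+\Big[i\operatorname{tr}G_1\mathcal G_1\mathcal G_2+\sum_aY_{1,aa}\,w_a^T\mathcal G_1^{(a)}\mathcal G_2^{(a)}G_1w_a\Big]\\
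&+\sum_aY_{1,aa}Y_{2,aa}\big(w_a^T\mathcal G_1^{(a)}\mathcal G_2^{(a)}w_a\big)\big(w_a^T\mathcal G_2^{(a)}G_1w_a\big).
\end{aligned}
$$
By (4.10) the first term is $q+O(\sqrt M)$. The square bracket is $O(\sqrt M)$, by the same cancellation as before. The two quadratic forms in the last sum equal $Q+O(\sqrt M)$ and $q+O(\sqrt M)$. Hence $Q=q+pQ+O(\sqrt M)$, that is,
$$
Q=\frac q{1-p}+O(\sqrt M).
$$

The formulas for the columns of $\Psi$ and the rows of $\Psi'$ now give
$$
\operatorname{tr}\Psi_1\Psi_2'=\sum_aY_{1,aa}Y_{2,aa}\,w_a^T\mathcal G_2^{(a)}\mathcal G_1^{(a)}w_a=\frac p{1-p}+O(M^{-1/2}).
$$
Deleting a column changes $\Psi_1\Psi_2'$ by an operator of rank at most three and norm $O(M^{-1})$. By (4.5) and (4.9), therefore,
$$
(S_1S_2)_{aa}=O(M^{-1})+\big(1+O(M^{-1/2})\big)\,w_a^T\Psi_1^{(a)}\Psi_2'^{(a)}w_a=\frac p{1-p}+O(M^{-1/2}).
$$
This proves (b) and completes the proof of Theorem 1. ∎

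## 5 Semiclassical Limit

We return to the billiard and assume that its periodic trajectories have Liouville measure zero. For fixed $\gamma>0$, let $\Gamma_b=2k\,G(\gamma k)$, with $G$ built from the operator (2.1). In terms of $P_b=(H_b-k^2)/2k$,
$$
\Gamma_b=\chi\,\big(\tfrac i2\gamma\rho-P_b\big)^{-1}\chi .
$$

**Proposition 4.** *Fix $\gamma,b,b'$. As $k\to\infty$ outside a set of density zero,*
$$
\frac1k\operatorname{tr}\Gamma_b\Gamma_{b'}^\dagger\to\frac{|\Omega|}\gamma\,\Lambda_\gamma(b-b'),\qquad \frac1k\operatorname{tr}\Gamma_b\Gamma_{b'}\to0. \tag{5.1}
$$

There are two difficulties. The traces involve only the $O(k)$ levels in a thin energy shell, and orbits that avoid the contact may produce very narrow resonances. Both are handled by positivity, at the price of the exceptional set.

### 5.1 Traces on the Energy Shell

Put $h=1/k$. For $a\in C_c^\infty(T^*\Omega)$, let $\operatorname{Op}(a)$ be a semiclassical quantization with kernel compactly supported in $\Omega\times\Omega$. Call a phase-space point *$s_0$-regular* if, for $|s|\le s_0$, its trajectory has finitely many reflections, all transversal and at smooth boundary points. These points form an open set of full measure [12].

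We use Egorov's theorem in the following form ([12]; [13, Lemma A.1]). Let $a$ be supported near $|\xi|=1$ in the $s_0$-regular set, and let $\theta\in C_c^\infty(\Omega)$. Then, uniformly for $|s|\le s_0$ and up to $O(h^\infty)$ in norm,
$$
\theta\,e^{-isP_0}\operatorname{Op}(a)\,e^{isP_0}\,\theta \tag{5.2}
$$
is a pseudodifferential operator. Its principal symbol is $\theta^2a(y_{-s})$, and its wavefront set lies in the transported support of $a$.

Let $\mathcal F$ be the space of Schwartz functions with compactly supported Fourier transform. Let $u\in\mathcal F$ have its Fourier transform supported in $[-s_0,s_0]$. Let $a$ be as above, and suppose that its support contains no point of period at most $s_0$. We claim that, as $k\to\infty$,
$$
\frac1k\operatorname{tr}\big[\operatorname{Op}(a)\,u(P_0)\big]\to\frac{|\Omega|}{2\pi}\,\langle a\rangle\int u(\omega)\,d\omega. \tag{5.3}
$$

To see this, take $\delta$ small compared with the distance from the support of $a$ to the boundary. By a partition of unity, we may assume that this support is disjoint from its images at times $\delta\le|s|\le s_0$. For those times (5.2) gives $\operatorname{tr}\operatorname{Op}(a)e^{isP_0}=O(h^\infty)$. We may thus cut off the Fourier transform of $u$ to $|s|\le2\delta$, which does not change $\int u$. For these short times the propagator agrees microlocally with the free one. The free trace is $(2\pi h)^{-2}\int a\,u\big((|\xi|^2-1)/2h\big)\,dx\,d\xi$, and (5.3) follows.

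Put $u_0(\omega)=(1+\omega^2)^{-1}$, and let $u$ be continuous with $u_0\le u\le Cu_0$. Cutting off $u$ and convolving with a non-negative approximate identity from $\mathcal F$, we find non-negative minorants in $\mathcal F$ with almost the same integral. We apply (5.3) to these, with $0\le a\le1$ and $\langle a\rangle$ close to one. This gives
$$
\liminf_{k\to\infty}\frac1k\operatorname{tr}u(P_0)\ge\frac{|\Omega|}{2\pi}\int u. \tag{5.4}
$$

On the other hand, the average of $k^{-1}\operatorname{tr}u_0(P_0)$ over $k\in[k_0,2k_0]$ tends to $|\Omega|/2$, by Weyl's law. Indeed, an eigenvalue $k_n^2$ with $k_n$ well inside this interval contributes $(\pi+o(1))/k_n$ to the integral over $k$. Those within $\delta k_0$ of its ends contribute $O(\delta k_0)$ in total, and the others contribute $o(k_0)$.

The value $|\Omega|/2$ is also the lower bound (5.4) for $u_0$. Hence $k^{-1}\operatorname{tr}u_0(P_0)\to|\Omega|/2$ along a set $\mathcal K$ of density one. Applying (5.4) to $Cu_0\pm u$, we conclude that along $\mathcal K$
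$$
\frac1k\operatorname{tr}u(P_0)\to\frac{|\Omega|}{2\pi}\int u\qquad\text{for all continuous }u=O(u_0). \tag{5.5}
$$

### 5.2 Symbols

In this subsection $k\to\infty$ along $\mathcal K$. Let $\mathfrak h$ be the Hilbert space of functions $F(y,\omega)$ on $\Omega\times S^1\times\mathbb R$ with
$$
\|F\|^2=\frac{|\Omega|}{2\pi}\int\langle|F|^2\rangle\,d\omega .
$$
Let $u\in\mathcal F$, and let $a'$ be a cutoff admissible in (5.3) for $|u|^2$. Equations (5.3) and (5.5) give
$$
k^{-1}\|(1-\operatorname{Op}(a'))\,u(P_0)\|_2^2\to\|(1-a')u\|^2,
$$
and the right side can be made arbitrarily small. Inserting such cutoffs, we see that the map
$$
\sum_ja_j(y)u_j(\omega)\ \mapsto\ k^{-1/2}\sum_j\operatorname{Op}(a_j)\,u_j(P_0)
$$
is asymptotically isometric on all finite sums with $a_j\in C_c^\infty(T^*\Omega)$ and $u_j\in\mathcal F$. These sums are dense in $\mathfrak h$.

We say that a $k$-dependent operator $Z$ has the *symbol* $F$, and write $Z\sim F$, if the following holds. For every $\epsilon>0$ there is such a sum within $\epsilon$ of $F$ whose image is, for all large $k$, within $\epsilon$ of $k^{-1/2}Z$ in Hilbert–Schmidt norm. Every $F\in\mathfrak h$ is a symbol, by a diagonal argument. If $Z\sim F$ and $Z'\sim F'$, then $k^{-1}\operatorname{tr}ZZ'^\dagger\to(F',F)$.

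We need three rules.

(i) For $u\in\mathcal F$ we have $u(P_0)\sim u$. If $Z\sim F$ and $\theta\in C^\infty(\bar\Omega)$, then $\theta Z\sim\theta F$. Both statements are immediate from the above.

(ii) Define a self-adjoint operator $L$ on $\mathfrak h$ by $(e^{-isL}F)(y,\omega)=e^{-is\omega}F(y_{-s},\omega)$. If $Z\sim F$, then
$$
e^{-isP_0}Z\sim e^{-isL}F,\qquad (i-P_0)^{-1}Z\sim(i-L)^{-1}F .
$$

It suffices to take $Z=\operatorname{Op}(a)u(P_0)$, where the support of $a$ is regular and lies in the interior at time $s$. Write $e^{-isP_0}Z=[e^{-isP_0}\operatorname{Op}(a)e^{isP_0}]\,e^{-isP_0}u(P_0)$ and apply (5.2). By (i), the cutoff on the right costs arbitrarily little as $\theta\uparrow1$. So does the cutoff on the left, because the main term already accounts for the whole norm of $Z$. The second relation follows by integrating over $s$. The Riemann sums converge uniformly in $k$, since $\|P_0Z\|_2=O(\sqrt k)$.

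(iii) Fix $\varepsilon>0$, and put $\mathcal N=\frac12\gamma\rho+\varepsilon$ and $\mathcal R_b=(i\mathcal N-P_b)^{-1}$. If $Z\sim F$, then
$$
\mathcal R_bZ\sim F_1:=(i\mathcal N-L+bA\cdot v)^{-1}F .
$$

To prove this, choose $Z_2\sim(i-L)F_1$ and put $Z_1=(i-P_0)^{-1}Z_2$. Then $Z_1\sim F_1$ and $\|P_0Z_1\|_2=O(\sqrt k)$. The Dirichlet condition gives the identity
$$
\|h\nabla\psi\|^2=\|\psi\|^2+2h\,(\psi,P_0\psi). \tag{5.6}
$$
Applied to the difference between $Z_1$ and its approximating sums, it shows that $-ih\nabla Z_1\sim vF_1$. Now $P_b=P_0-bA\cdot(-ih\nabla)+O(h)$, where the remainder is a bounded operator. Hence
$$
(i\mathcal N-P_b)Z_1=Z_2+(i\mathcal N-i+P_0-P_b)Z_1\sim F .
$$
Since $\|\mathcal R_b\|\le1/\varepsilon$, we get $\mathcal R_bZ-Z_1\sim0$, as required.

We can now find the symbol of $\mathcal R_b\chi$. By (5.6), the operator $h\nabla\mathcal R_b^\dagger$ is bounded uniformly in $k$. Both $P_b-P_0$ and $[P_0,\chi]$ are of first order in $h\nabla$, so $\mathcal R_b\chi(i-P_0)$ is uniformly bounded too. Therefore
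$$
\|\mathcal R_b\chi\,(1-u(P_0))\|_2\le C_\varepsilon\,\|(i-P_0)^{-1}(1-u(P_0))\|_2 .
$$
By (5.5), the right side is an arbitrarily small multiple of $\sqrt k$ for suitable $u\in\mathcal F$. Rules (i) and (iii) then give
$$
\mathcal R_b\chi\sim-i\int_0^\infty e^{-is\omega}\,\chi(x_{-s})\exp\Big(\int_{-s}^0\big[ibA(x_u)\cdot v_u-\mathcal N(x_u)\big]du\Big)ds. \tag{5.7}
$$

Put $\Gamma_b^\varepsilon=\chi\mathcal R_b\chi$. Plancherel's theorem in $\omega$ and the invariance of the Liouville measure yield
$$
\frac1k\operatorname{tr}\Gamma_b^\varepsilon\Gamma_{b'}^{\varepsilon\dagger}\to|\Omega|\int_0^\infty\big\langle\rho(x_0)\rho(x_s)\,e^{-\gamma\Theta_s-2\varepsilon s+i(b-b')\Phi_s}\big\rangle\,ds, \tag{5.8}
$$
$$
\frac1k\|\mathcal R_b\chi\|_2^2\to|\Omega|\int_0^\infty\big\langle\rho(x_0)\,e^{-\gamma\Theta_s-2\varepsilon s}\big\rangle\,ds. \tag{5.9}
$$
The same argument with $\mathcal N$ replaced by $-\mathcal N$ gives the symbol of $\Gamma_{b'}^{\varepsilon\dagger}$. It is a Fourier integral over the opposite half-line, and so is orthogonal to the symbol of $\Gamma_b^\varepsilon$. Thus
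$$
k^{-1}\operatorname{tr}\Gamma_b^\varepsilon\Gamma_{b'}^\varepsilon\to0. \tag{5.10}
$$

### 5.3 Return to Real Energies

The function $\Gamma(w)=\chi(w+\frac i2\gamma\rho-P_b)^{-1}\chi$ is analytic and bounded by $2/\gamma$ in the upper half-plane, and $\Gamma(i\varepsilon)=\Gamma_b^\varepsilon$. For every vector $e$ and almost every real $w$,
$$
-2\operatorname{Im}(e,\Gamma(w)e)=\gamma\|\Gamma(w)e\|^2,\qquad
-2\operatorname{Im}(e,\Gamma_b^\varepsilon e)=\gamma\|\Gamma_b^\varepsilon e\|^2+2\varepsilon\|\mathcal R_b\chi e\|^2 .
$$
Both $\Gamma_b^\varepsilon e$ and $\operatorname{Im}(e,\Gamma_b^\varepsilon e)$ are Poisson integrals of their boundary values. Summing over an orthonormal basis, we obtain
$$
\int\frac{\varepsilon\,dw}{\pi(w^2+\varepsilon^2)}\,\|\Gamma(w)-\Gamma_b^\varepsilon\|_2^2=\frac{2\varepsilon}\gamma\,\|\mathcal R_b\chi\|_2^2. \tag{5.11}
$$
By (5.9) and recurrence, the limit of $k^{-1}$ times the right side tends to zero with $\varepsilon$.

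For real $w$ with $|w|\le\varepsilon$, the operator $\Gamma(w)/2k$ is $G(\gamma k)$ at the wave number $k'=(k^2+2kw)^{1/2}=k+w+O(1/k)$. We may replace $\gamma k$ by $\gamma k'$, because the resolvent identity gives
$$
\|G(\eta')-G(\eta)\|_2\le\frac{|\eta'-\eta|}{\eta'}\,\|G(\eta)\|_2. \tag{5.12}
$$

Fix $\delta>0$, and call $k'$ bad if one of the traces in (5.1) differs from its asserted limit by more than $\delta$. The right side of (5.8) tends to the first of these limits as $\varepsilon\to0$. We combine this with (5.10), (5.11) and Markov's inequality. For all large $k\in\mathcal K$, the proportion of bad points in $[k-\varepsilon,k+\varepsilon]$ is then at most a number that tends to zero with $\varepsilon$.

Averaging over $k\in\mathcal K$ shows that the bad set has density zero. A diagonal argument in $\delta$ completes the proof of Proposition 4. ∎

## 6 Exact Results

### 6.1 General Billiards

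**Theorem 2.** *Let $\Omega$, $A$ and $\chi$ be as in Section 2, and suppose that the periodic trajectories have measure zero. Fix $\gamma>0$ and fields $b_1,\dots,b_n$. Let $M=M(k)$ be even, with*
$$
\frac{2M}{|\Omega|\,k}\to\gamma. \tag{6.1}
$$
*As $k\to\infty$ outside a set of density zero, which may depend on these data, the following hold.*

*(a) The weak-localization term satisfies $\delta g(b_j)\to\frac12\Pi_\gamma(2b_j)$.*

*(b) The variables $g(b_j)-\mathbb Eg(b_j)$ converge jointly in law to centred Gaussians with covariance*
$$
\tfrac14\big[\Pi_\gamma(b_j-b_l)^2+\Pi_\gamma(b_j+b_l)^2\big]. \tag{6.2}
$$

*(c) At each fixed field, the limit in (a) lies in $(0,\frac12]$ and is a non-decreasing function of $\gamma$.*

*Proof.* We first locate the solution $\eta$ of (2.3). By Proposition 4 with $b=b'$, for each fixed $\gamma'>0$,
$$
(\gamma'k)^2\,\|G(\gamma'k)\|_2^2=\tfrac14\gamma'|\Omega|k\,(1+o(1)).
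$$
The left side increases with $\gamma'$. Taking $\gamma'$ on either side of $\gamma$ and using a diagonal argument, we see that (2.3) is solvable and that $\eta/k\to\gamma$ outside a set of density zero. By (5.12) and Proposition 4,
$$
M^{-1}\operatorname{tr}X_bX_{b'}^\dagger\to\tfrac12\Lambda_\gamma(b-b'),\qquad M^{-1}\operatorname{tr}X_bX_{b'}\to0
$$
for $b,b'\in\{\pm b_1,\dots,\pm b_n\}$. Since $\bar X_b=X_{-b}^\dagger$, part (a) follows from (4.1). Part (c) follows from Proposition 1.

For (b), note that Theorem 1 gives, in probability,
$$
M^{-1}\operatorname{tr}S(b)S(b')^\dagger\to\Pi_\gamma(b-b'),\qquad M^{-1}\operatorname{tr}S(b)S(b')\to0. \tag{6.3}
$$
Let $J$ be the diagonal matrix equal to $+1$ on one lead and $-1$ on the other. Then $g=\frac M2-\frac12\operatorname{tr}JSJS^\dagger$. The law of $W$ is invariant under $W\to WO$, so we may replace $J$ by $OJO^T$, with $O$ Haar orthogonal and independent of $W$. With $B_j=S(b_j)-M^{-1}\operatorname{tr}S(b_j)$, we have
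$$
\operatorname{tr}JS(b_j)JS(b_j)^\dagger=\operatorname{tr}JB_jJB_j^\dagger+M^{-1}|\operatorname{tr}S(b_j)|^2 .
$$
The last term tends to zero in $L^1$, by Theorem 1(a).

We now use a special case of the theorem of Mingo and Popa on real second-order freeness [18]. Let the $B_j$ be deterministic traceless matrices of bounded norm, and suppose that the normalized traces of all words in them, their adjoints and their transposes converge. Then the variables $\operatorname{tr}JB_jJB_j^\dagger$, after centring, are asymptotically jointly Gaussian with covariance
$$
\lim M^{-2}\big(|\operatorname{tr}B_jB_l^\dagger|^2+|\operatorname{tr}B_j\bar B_l|^2+|\operatorname{tr}B_jB_l|^2+|\operatorname{tr}B_jB_l^T|^2\big).
$$
By passing to subsequences, it is enough that these four traces converge.

We apply this conditionally on $W$, using (6.3) and $S(b)^T=S(-b)$. By (1.4) and Theorem 1, the conditional mean of $g(b_j)$ differs from $\mathbb Eg(b_j)$ by $o(1)$ in $L^1$. This gives (6.2). ∎

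### 6.2 The Stadium

**Theorem 3.** *Let $\Omega$ be any stadium in a uniform field, with any contact profile $\chi$. Define $t_j$ from $b_j\ge0$ by (3.4), or equivalently by (1.3), with the constant $D\in(0,\infty)$ of Proposition 3. Take first the limit of Theorem 2, and then let $\gamma\to0$ with the limiting ratios $t_j/M$ held fixed. Then*
$$
\delta g(b_j)\to\frac12\,\frac1{1+8t_j/M},
$$
*and the covariance (6.2) tends to*
$$
\frac14\left[\Big(1+\frac{2(\sqrt{t_j}-\sqrt{t_l})^2}M\Big)^{-2}+\Big(1+\frac{2(\sqrt{t_j}+\sqrt{t_l})^2}M\Big)^{-2}\right].
$$
*The limits do not depend on the position, size or shape of the contact region.*

*Proof.* By ergodicity, the periodic trajectories have measure zero, so Theorem 2 applies. Equations (3.4) and (6.1) give $t_j/M\to Db_j^2/\gamma$. The assertions follow from Propositions 2 and 3. ∎

The same proof applies to any billiard that satisfies the hypotheses of Proposition 2.

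### 6.3 Two Special Cases

Let $\Omega$ be the unit disc centred at the origin, with $\chi=1$ and a uniform field. Then $A\cdot v$ is half the conserved angular momentum $l$, whose density is $\frac2\pi\sqrt{1-l^2}$. Hence
$$
\Lambda_\gamma(2b)=\Big\langle\frac\gamma{\gamma-ibl}\Big\rangle=\frac2{1+\sqrt{1+b^2/\gamma^2}},\qquad
\delta g\to\frac1{2\sqrt{1+b^2/\gamma^2}}
$$
for every $\gamma$. The line is the square root of a Lorentzian. At fixed $k$ its width is proportional to $M$, whereas for the stadium it is proportional to $\sqrt M$.

Next, let $\Omega$ satisfy the assumptions of Theorem 2 and have one hole. Let $A$ be curl-free with unit circulation around the hole, and let it vanish on a disc in $\Omega$ containing the support of $\chi$. Then $\Phi_s$ is an integer for every trajectory that contributes to (3.1). The limit of $\delta g$ is therefore periodic in $b$ with period $\pi$, which is half a flux quantum. This is the Altshuler–Aronov–Spivak periodicity [19].

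## 7 Discussion

The function $\Pi=\sum_{j\ge1}(\Lambda/2)^j$ has a simple interpretation. At each interaction with the contact, the electron leaves with probability one half and is otherwise emitted again. Between interactions it follows the deterministic billiard. The contacts thus fix the height of the line, but its shape and width come from the classical motion. The comparison of the disc with the stadium shows that random contacts alone do not produce the Lorentzian.

Theorem 3 also answers two reservations in [1], within the limit considered here. The reflection symmetry of the stadium leaves the result unchanged. The bouncing-ball orbits make the Birkhoff sums of a generic observable grow like $\sqrt{n\log n}$ [14], but they enclose no area, and the flux still diffuses normally.

Some diffraction at the contacts is expected to be necessary. For smooth openings of fixed width, weak localization is predicted to disappear as $k\to\infty$, because the Ehrenfest time then exceeds the dwell time [20]. Our theorems make no statement about such openings, nor about two leads attached to different regions.

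Theorem 1 holds uniformly in $M$, but we have evaluated its trace for billiards only when $M$ is proportional to $k$. A diagonal argument extends Theorem 3 to sequences along which $M/k\to0$ sufficiently slowly. We have no rate for this, and we have not derived the few-channel integral of [1] for the stadium. That regime involves the spectrum on the scale of the level spacing.

## 8 Conclusions

With many equivalent Gaussian channels at ideal coupling, the weak-localization term of any cavity is determined by a single trace of the closed system. For billiards whose periodic orbits have measure zero, this trace has a classical limit along wave numbers of density one when $M\propto k$. In that limit, adding channels never hastens the crossover. For the stadium, as $M/k$ subsequently tends to zero, the random-matrix line shape, the conductance correlations and the classical formula for the crossover parameter all follow from the Schrödinger equation.

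## Appendix A

We prove (4.3). Let $V$ be a fixed complex subspace of dimension $d\le5M/8$, and let $W$ have $n\ge M-1$ real Gaussian columns. The splitting of the net below according to real and imaginary parts is borrowed from [21].

By Takagi's factorization, $V$ has an orthonormal basis with $v_j^Tv_l=\sigma_j\delta_{jl}$ and $0\le\sigma_j\le1$. The vectors $\operatorname{Re}v_j$ and $\operatorname{Im}v_j$ are then mutually orthogonal, and $\|\operatorname{Re}v_j\|^2\ge\frac12$. It therefore suffices to bound from below the smallest singular value of
$$
B=W_1+iW_2\Sigma .
$$
Here $W_1$ and $W_2$ are independent real Gaussian $n\times d$ matrices, and $\Sigma$ is diagonal with entries in $[0,1]$. Outside an event of probability $Ce^{-cM}$, we have $\|B\|\le6\sqrt M$.

Suppose that $\|Bx\|\le\epsilon\sqrt M$ for some unit vector $x$. After multiplication by a phase, $x=p+iq$ with real $p\perp q$ and $\|p\|\ge\|q\|$. Round $p$ and $q$ to points $p'$ and $q'$ of the lattice $(\epsilon/\sqrt d)\mathbb Z^d$. Then
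$$
\|B(p'+iq')\|\le7\epsilon\sqrt M,\qquad \|p'\|\ge\tfrac12,
$$
and the component of $q'$ orthogonal to $p'$ has length at least $\|q'\|-3\epsilon$.

Let $j\ge0$ be the least integer with $\|q'\|\le2^j\epsilon$. For given $j$ there are at most $(C/\epsilon)^d(C2^j)^d$ such pairs. Condition on $W_2$. Since $W_1$ maps orthogonal vectors to independent Gaussian vectors, a given pair satisfies the first inequality with probability at most $(C\epsilon)^n(C2^{-j})^n$.

Summing over the pairs and over $j$ gives at most $C^M\epsilon^{\,n-d}$. For large $M$ we have $n-d\ge M/4$, so this is at most $e^{-M}$ if $\epsilon$ is a small enough absolute constant. ∎

## Appendix B

We prove that $D>0$ for a stadium. Take the radius to be one and the flat sides at $x_2=\pm1$. Let $\mathcal X$ be the set of collisions on a semicircle whose preceding collision was not on that semicircle, and let $\mathcal T$ be the first-return map to $\mathcal X$. We use the following known facts.

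**(B1)** The map $\mathcal T$ is uniformly hyperbolic with singularities, and is modelled by a Young tower with exponential tails [14, 22, 23].

**(B2)** On every local unstable manifold, almost every point lies on a transversal local stable manifold. The same holds with the two kinds exchanged. Both families are absolutely continuous [22, 23, 24].

**(B3)** On such a tower, a bounded function of mean zero which is Hölder with respect to separation times satisfies the invariance principle. Its variance vanishes only if the function is a measurable coboundary [25, 26].

Let $F$ be the sum of the function $\tilde f$ of (3.3) over one excursion from $\mathcal X$. It has mean zero, by Kac's formula. To apply (B3), it suffices to show that $F$ is bounded and that
$$
|F(y)-F(y')|\le C\,\big[d(y,y')+d(\mathcal Ty,\mathcal Ty')\big]^{1/2} \tag{B.1}
$$
whenever $y$ and $y'$ lie in the same domain of smoothness of $\mathcal T$. In this appendix, constants may depend on the stadium.

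An excursion consists of $n\ge0$ chords of one semicircle, followed by a passage to the other semicircle with $m\ge0$ reflections at the flat sides. Both numbers are constant on a domain of smoothness. Recall that $\tilde f$ is a Hölder function of the line containing the chord. A change of gauge on either part of the excursion adds a Lipschitz function of its end points. There are two cases.

*Large $n$.* If $n$ exceeds a suitable $n_0$, the passage is nearly horizontal and $m\le1$. Its lines are then Lipschitz functions of $\mathcal Ty$, and its starting point is a Hölder function of $\mathcal Ty$. Let $\alpha$ be the angle subtended by each of the $n$ chords. In the gauge centred on the semicircle, their total flux is $\frac12(n\alpha)(\sin\alpha)/\alpha$. Here $n\alpha$ is the angle between the first and last points, so (B.1) follows.

*Bounded $n$.* If $n\le n_0$, the $n$ chords and the first line of the passage are Lipschitz functions of $y$. This settles the case $m\le1$. If $m\ge2$, the absolute slope $\varsigma$ of the passage is bounded below. In the gauge $A=(-x_2,0)$, complete crossings between the flat sides carry no flux. The passage therefore contributes $[\pm(1-z_1^2)\pm(1-z_2^2)]/2\varsigma$, where $z_1$ and $z_2$ are the heights of its end points. This again gives (B.1).

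The same formulas show that $F$ is bounded, and so are the partial sums within an excursion.

Suppose now that $D=0$. If the variance of $F$ were positive, the invariance principle and the ergodic theorem for the return time would give a non-degenerate Gaussian limit for $f_n/\sqrt n$ on $\mathcal X$. So that variance vanishes, and by (B3) we have $F=u\circ\mathcal T-u$ almost everywhere, with $u$ measurable.

We derive a contradiction by the classical argument of Hopf and Livšic. By Lusin's theorem, $u$ is uniformly continuous on a compact set of relative measure greater than $\frac12$. By the ergodic theorem, two typical orbits visit this set simultaneously infinitely often. For typical points $y,y'$ of a local stable manifold, therefore,
$$
u(y')-u(y)=\sum_{j\ge0}\big[F(\mathcal T^jy)-F(\mathcal T^jy')\big].
$$
By (B.1), $u$ is essentially bounded on almost every local stable manifold. The same holds for local unstable manifolds.

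Consider the counterclockwise periodic orbit through the apexes of the semicircles and the midpoints of the flat sides. It gives a hyperbolic point $y_*$ of period two for $\mathcal T$, away from the singularities. Its flux per period is the area $\mathcal A>0$ of the rhombus that it encloses.

By (B2), there is a family of local stable manifolds crossing the local unstable manifold of $y_*$ whose union has positive measure. There is likewise a family of local unstable manifolds crossing the local stable manifold of $y_*$. After passing to subfamilies, we may assume that the leaves extend a fixed distance on both sides of the crossings, and that $|u|\le C$ almost everywhere on both unions.

We now apply the inclination lemma. For large $j$, each leaf of the unstable family contains a segment which stays close to the periodic orbit for $2j$ steps, and whose image then crosses every leaf of the stable family. By absolute continuity, a set of positive measure starts in the unstable family, follows the periodic orbit for $j$ periods, and ends in the stable family.

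On this set the sum of $F$ is at least $j\mathcal A/2$. It also equals $u\circ\mathcal T^{2j}-u$, which is at most $2C$. This is impossible for large $j$. Hence $D>0$. ∎

## References

[1] Z. Pluhař, H. A. Weidenmüller, J. A. Zuk and C. H. Lewenkopf, *Crossover from orthogonal to unitary symmetry for ballistic electron transport in chaotic microstructures*, arXiv:cond-mat/9412061.

[2] C. M. Marcus, A. J. Rimberg, R. M. Westervelt, P. F. Hopkins and A. C. Gossard, Phys. Rev. Lett. **69** (1992) 506.

[3] M. V. Berry and M. Robnik, J. Phys. A **19** (1986) 649.

[4] O. Bohigas, M.-J. Giannoni, A. M. Ozorio de Almeida and C. Schmit, Nonlinearity **8** (1995) 203.

[5] H. U. Baranger, R. A. Jalabert and A. D. Stone, Phys. Rev. Lett. **70** (1993) 3876.

[6] K. Richter and M. Sieber, Phys. Rev. Lett. **89** (2002) 206801.

[7] S. Müller, S. Heusler, P. Braun and F. Haake, New J. Phys. **9** (2007) 12.

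[8] K. B. Efetov, Phys. Rev. Lett. **74** (1995) 2299; K. Frahm, Europhys. Lett. **30** (1995) 457.

[9] V. V. Sokolov and V. G. Zelevinsky, Nucl. Phys. A **504** (1989) 562.

[10] R. Schäfer, T. Gorin, T. H. Seligman and H.-J. Stöckmann, New J. Phys. **7** (2005) 152.

[11] V. A. Marchenko and L. A. Pastur, Mat. Sb. **72** (1967) 507.

[12] S. Zelditch and M. Zworski, Commun. Math. Phys. **175** (1996) 673.

[13] S. Dyatlov and M. Zworski, Nonlinearity **26** (2013) 35; arXiv:1204.0284.

[14] P. Bálint and S. Gouëzel, Commun. Math. Phys. **263** (2006) 461; arXiv:math/0502453.

[15] H. Totoki, Mem. Fac. Sci. Kyushu Univ. Ser. A **20** (1966) 27.

[16] L. A. Bunimovich, Commun. Math. Phys. **65** (1979) 295.

[17] M. Rudelson and R. Vershynin, Electron. Commun. Probab. **18** (2013) no. 82.

[18] J. A. Mingo and M. Popa, J. Math. Phys. **54** (2013) 051701.

[19] B. L. Altshuler, A. G. Aronov and B. Z. Spivak, JETP Lett. **33** (1981) 94.

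[20] I. L. Aleiner and A. I. Larkin, Phys. Rev. B **54** (1996) 14423.

[21] M. Rudelson and R. Vershynin, Geom. Funct. Anal. **26** (2016) 1716.

[22] R. Markarian, Ergodic Theory Dynam. Systems **24** (2004) 177.

[23] N. Chernov and H.-K. Zhang, Nonlinearity **18** (2005) 1527.

[24] N. Chernov, J. Stat. Phys. **94** (1999) 513.

[25] L.-S. Young, Ann. of Math. **147** (1998) 585.

[26] I. Melbourne and M. Nicol, Commun. Math. Phys. **260** (2005) 131; arXiv:math/0503693.
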